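# Subtrees of the Clique-Tree and the Complexity of Counting Causal Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many orderings of the variables are compatible with a Markov equivalence class of DAGs whose essential graph is an undirected chordal graph. These *causal orders* are the reversed perfect elimination orderings of the graph. Counting them is known to be #P-hard, although the DAGs themselves can be counted in polynomial time.

We count causal orders in time $\rho\cdot n^{O(1)}$ whenever the $n$-vertex graph has a clique-tree with $\rho$ subtrees. This is polynomial on interval graphs. Conversely, we reduce clique counting to instances with any prescribed clique-tree that has sufficiently many subtrees. In particular, the problem is #W[1]-hard parameterised by the number of leaves of the clique-tree. Under a non-uniform, almost-everywhere form of FPT ≠ #W[1] we obtain a dichotomy: a class of clique-trees makes the problem polynomial-time solvable if and only if its trees have polynomially many subtrees.

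## 1 Introduction

Observational data generally determine a causal DAG only up to Markov equivalence, and the equivalence class is described by its essential graph (Andersson, Madigan, and Perlman 1997). If this graph is undirected, then it is chordal and the class consists of its moral acyclic orientations (MAOs). Counting them is the problem #MAO.

Ganian, Hamm and Talvitie (2020) used *vertex anonymisation* to solve #MAO in polynomial time under an unusual condition: the graph has a clique-tree with polynomially many subtrees. Soon afterwards, the Clique-Picking algorithm solved #MAO in polynomial time on all chordal graphs (Wienöbst, Bannach, and Liśkiewicz 2023). The condition may therefore look like an artefact of one analysis. We ask whether it is the true boundary of tractability for some natural counting problem on the same objects.

We show that it is, under a complexity assumption, for the problem of counting *causal orders*. These are the orderings of the variables that are topological for some DAG in the class. Their number measures how much uncertainty about the order of the variables remains. It is also the multiplicity that order-based structure learning gives to the class, since such methods count each DAG once per topological order (Friedman and Koller 2003; Koivisto and Sood 2004). Causal orders are reversed perfect elimination orderings, so we call the problem #PEO. We treat undirected essential graphs only.

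**Related Work.** He, Jia and Yu (2015) count MAOs by branching on the source vertex. This recursion was refined by He and Yu (2016), by Talvitie and Koivisto (2019), and by Ganian, Hamm and Talvitie (2020). Clique-Picking branches on maximal cliques instead, and meets only linearly many subinstances.

Chandran et al. (2003) list perfect elimination orderings in constant amortised time. Arenas, Schild and Subercaseaux (2026) recently proved that counting them is #P-hard, by amplifying a gadget and passing to a limit. We know of no earlier polynomial-time algorithm for #PEO even on interval graphs. For the related problem of counting linear extensions, a recent preprint reports a subexponential algorithm (arXiv:2612.36006). None of our lower bounds uses the Exponential Time Hypothesis.

**Contribution.** Our algorithm, AnonPEO, solves #PEO with $O(\rho n^4)$ arithmetic operations, where $\rho$ is the least number of subtrees of any clique-tree of the input. It does not need to find that clique-tree, and it also yields a uniform sampler. The outer recursion follows the idea of Clique-Picking. In our problem, however, different orders of a picked clique carry different weights. We sum these weights by a form of the anonymisation of Ganian, Hamm and Talvitie, applied to the clique from its last vertex backwards.

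Our second result is a converse that holds tree by tree. Let $T$ be any tree with $\tau$ nodes and at least $(\nu\tau)^{3k+4}$ subtrees. Then counting $k$-cliques in $\nu$-vertex graphs reduces, in time polynomial in $\nu+\tau$, to #PEO on split graphs with clique-tree $T$. This reduction is unconditional. It gives the #W[1]-hardness result (Corollary 16) and the conditional dichotomy (Corollary 17).

## 2 Preliminaries

**Graphs and Orientations.** A *UCCG* is an undirected connected chordal graph. For a vertex set $C$, we write $N(C)$ for the set of vertices outside $C$ with a neighbour in $C$. A *clique* is a possibly empty set of pairwise adjacent vertices. A graph is *split* if its vertices can be partitioned into a clique and an independent set.

A MAO is an acyclic orientation in which the parents of each vertex form a clique. Its restriction to an induced subgraph is again a MAO. A MAO of a connected graph has exactly one source (He, Jia, and Yu 2015). We write $d_D(v)$ for the number of descendants of $v$ in $D$, including $v$. The bracket $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0 otherwise.

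**Problem Statement.** A *causal order* of a graph is a linear order of its vertices in which the earlier neighbours of each vertex form a clique. Equivalently, it is a topological order of a MAO, and that MAO is then unique.

> **#PEO:** Given a UCCG $G$, compute the number of causal orders of $G$.

Connectedness is no restriction, because the orders of different components can be interleaved freely.

**Clique-Trees.** A *clique-tree* of $G$ is a tree $T$ with a bijection $\chi$ from its nodes to the maximal cliques of $G$, called *bags*, such that the nodes whose bags contain any given vertex form a subtree. The *separator* of an edge $e=tt'$ is $\chi(e)=\chi(t)\cap\chi(t')$. We use the following standard facts (Blair and Peyton 1993).

- An $n$-vertex UCCG has a clique-tree with at most $n$ nodes, computable in polynomial time.
- The nodes whose bags contain a given clique form a subtree. So do the nodes whose bags meet a given connected vertex set.
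- No component of $G-\chi(e)$ meets bags on both sides of $e$.

Subtrees are non-empty. We write $\rho(T)$ for the number of subtrees of $T$, and $\rho(G)$ for the minimum of $\rho(T)$ over all clique-trees of $G$.

## 3 The Algorithm: AnonPEO

Fix a UCCG $G$ on $n$ vertices and any clique-tree $(T,\chi)$ of it. We first express #PEO as a weighted count of MAOs.

**Definition 1.** *A* region *is a non-empty set $C\subseteq V(G)$ such that $G[C]$ is connected and $N(C)$ is a clique. A* $C$-orientation *is an acyclic orientation of the edges with at least one end in $C$, such that all edges between $N(C)$ and $C$ point into $C$ and the parents of each vertex of $C$ form a clique. Its* weight *is $\prod_{v\in C}1/d_D(v)$, where $D$ denotes the orientation. We let $Z(C)$ be the total weight of all $C$-orientations.*

**Lemma 2.** *Let $D$ be a $C$-orientation.*

*(a) Exactly one vertex $r\in C$ has no parent in $C$. It is adjacent to all of $N(C)$, and all vertices of $C$ are its descendants.*

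*(b) The number of topological orders of $D[C]$ is $|C|!$ times the weight of $D$.*

*In particular, $G$ has $n!\,Z(V(G))$ causal orders.*

*Proof.* (a) Since $D[C]$ is a MAO of a connected graph, it has a unique source $r$, from which every vertex of $C$ is reachable. Let $u\in N(C)$, and let $v$ be the first neighbour of $u$ in a topological order of $D[C]$. A parent of $v$ in $C$ would be adjacent to the parent $u$ of $v$, contrary to the choice of $v$. Hence $v=r$.

(b) This is the hook formula for forests (Knuth 1998). By (a), each component $C'$ of $G[C]-r$ is a region, and $D$ restricts to a $C'$-orientation. A topological order consists of $r$ followed by an interleaving of topological orders of these components. There are $(|C|-1)!/\prod|C'|!$ interleavings and $d_D(r)=|C|$, so the claim follows by induction. □

**Definition 3.** *A* head *of a region $C$ is a clique $P$ that contains $N(C)$ and meets $C$. A $C$-orientation* starts with *$P$ if all parents of vertices in $P\cap C$ lie in $P$. We let $Z(C,P)$ be the total weight of these orientations.*

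Every head of $C$ lies in $C\cup N(C)$. One orientation may start with several bags, and the separators correct this overcount.

**Lemma 4.** *For every region $C$,*
$$Z(C)=\sum_{t}Z(C,\chi(t))-\sum_{e}Z(C,\chi(e)),$$
*where $t$ and $e$ range over the nodes and edges of $T$ whose bag or separator is a head of $C$.*

*Proof.* For a non-empty clique $P$, let $L(P)$ be the set of vertices adjacent to all of $P$, and let $\kappa(P)$ be the number of components of $G[L(P)]$. We claim that
$$1-\kappa(P)=|\{t:\chi(t)=P\}|-|\{e:\chi(e)=P\}|.\tag{1}$$
If $P$ is a maximal clique, both sides are 1. Otherwise, consider the subtree of nodes whose bags contain $P$. On it the sets $\chi(t)\setminus P$ are non-empty cliques that cover all vertices and edges of $G[L(P)]$. Deleting the $j$ edges with separator $P$ leaves $j+1$ subtrees, one for each component of $G[L(P)]$. This proves (1).

Now fix a $C$-orientation $D$, and let $\mathcal A$ be the set of heads with which it starts. The only member of $\mathcal A$ with one vertex in $C$ is $N(C)\cup\{r\}$, where $r$ is the source. Removing the last vertex of $P\cap C$ from any other $P\in\mathcal A$ gives a member of $\mathcal A$. This makes $\mathcal A$ a rooted tree. The children of $P$ are the sets $P\cup\{v\}$ such that $v$ has parent set exactly $P$.

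Each $v\in L(P)$ lies in $C$ and has all of $P$ among its parents. Its other parents are adjacent to all of $P$, so they lie in $L(P)$. The children of $P$ therefore correspond to the sources of $D[L(P)]$, and there are $\kappa(P)$ of them. A tree has one more node than it has edges, so $\sum_{P\in\mathcal A}(1-\kappa(P))=1$. By (1), the right-hand side of the lemma counts $D$ exactly once. □

It remains to compute $Z(C,P)$. Let $X=P\cap C$, let $C_1,\dots,C_q$ be the components of $G[C\setminus X]$, and put $A_i=N(C_i)\cap X$. Each $C_i$ is a region, since $N(C_i)\subseteq P$. For $Q\subsetneq X$ let
$$s(Q)=|X\setminus Q|+\sum_{i:\,A_i\not\subseteq Q}|C_i|.$$
Define $f(\emptyset)=1$ and, for non-empty $Q\subseteq X$,
$$f(Q)=\sum_{v\in Q}\frac{f(Q\setminus\{v\})}{s(Q\setminus\{v\})}.\tag{2}$$
Thus $f(Q)$ is the sum, over all linear orders of $Q$, of the product of $1/s(R)$ over the proper prefixes $R$ of the order, including the empty one.

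**Lemma 5.** $Z(C,P)=f(X)\prod_{i=1}^q Z(C_i)$.

*Proof.* A $C$-orientation starting with $P$ restricts to a linear order of $X$ and to a $C_i$-orientation for each $i$. Conversely, any such choices combine to a $C$-orientation starting with $P$. The descendants of a vertex of $C_i$ stay in $C_i$.

Let $v\in X$, and let $Q$ be the set of vertices of $X$ before $v$. The descendants of $v$ in $X$ form $X\setminus Q$. If $A_i\subseteq Q$, then $v$ has no descendant in $C_i$. Otherwise, by Lemma 2(a), some vertex of $X\setminus Q$ is a parent of the source of $C_i$, and all of $C_i$ descends from $v$. Hence $v$ has $s(Q)$ descendants. Summing over all choices proves the lemma. □

Recurrence (2) has $2^{|X|}$ arguments, but many of them have the same value. Define the *named part* of $Q$ by
$$\operatorname{nm}(Q)=\bigcup\{A_i: A_i\subseteq Q\}.$$
The other vertices of $Q$ are *anonymous*, and only their number matters.

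**Lemma 6.** *If $\operatorname{nm}(Q)=\operatorname{nm}(Q')$ and $|Q|=|Q'|$, then $f(Q)=f(Q')$.*

*Proof.* Take a bijection $\varphi:Q\to Q'$ that fixes the common named part pointwise. Every $A_i$ contained in $Q$ or in $Q'$ lies in that part. So for $R\subsetneq Q$ we have $A_i\subseteq R$ if and only if $A_i\subseteq\varphi(R)$. Hence $s(R)=s(\varphi(R))$, and $\varphi$ matches the terms of $f(Q)$ with those of $f(Q')$. □

The direction of (2) is essential. Anonymous vertices need not be interchangeable once vertices are added to $Q$, but they remain anonymous when vertices are removed.

```
Algorithm 1: AnonPEO
Input:  a UCCG G on n vertices
Output: the number of causal orders of G
1  compute a clique-tree (T, χ); let Sol be an empty table
2  return n! · Weight(V(G))

Subroutine Weight(C)
1  if Sol[C] is undefined then
2      Sol[C] = Σ Start(C, χ(t)) − Σ Start(C, χ(e)),
       with t and e as in Lemma 4
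3  return Sol[C]

Subroutine Start(C, P)
1  compute X and all C_i and A_i
2  let Rec be a new empty table, local to this call
3  return Order(X) · Π Weight(C_i)

Subroutine Order(Q)
1  if Q is empty then return 1
2  if Rec[nm(Q), |Q|] is undefined then
3      Rec[nm(Q), |Q|] = Σ over v in Q of Order(Q − v) / s(Q − v)
4  return Rec[nm(Q), |Q|]
```

**Theorem 7.** *Weight$(C)$ returns $Z(C)$ for every region $C$. Hence AnonPEO solves #PEO.*

*Proof.* By (2), Lemma 6 and induction on $|Q|$, Order$(Q)$ returns $f(Q)$. Lemmas 4 and 5 and induction on $|C|$ then give the first claim. The second follows from Lemma 2. □

## 4 Polynomially Tractable Instances of #PEO

We bound the sizes of the two kinds of table in turn.

**Regions.** The first bound holds on all chordal graphs and parallels the analysis of Clique-Picking.

**Lemma 8.** *A call of Weight on any region creates fewer than $2n$ entries of Sol.*

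*Proof.* Every region $C'$ reached recursively is a component of $G-P$ for a bag or separator $P$. Choose a node $t$ whose bag contains $P$ and misses $C'$. If $P$ is a bag, take its node. If $P=\chi(e)$, one end of $e$ has this property.

The nodes whose bags meet $C'$ form a subtree. Let the path from $t$ enter this subtree through the edge $e'$, at the node $t'$. Each vertex of $N(C')$ occurs in $\chi(t)$ and in a bag of the subtree, so $N(C')\subseteq\chi(e')$. Conversely, $\chi(e')\subseteq\chi(t')\setminus C'\subseteq N(C')$. Thus $C'$ is the component of $G-\chi(e')$ that meets $\chi(t')$. There are at most $2(n-1)$ pairs $(e',t')$. □

**Named Parts.** The second bound uses the best clique-tree, which may differ from the one the algorithm computes.

**Lemma 9.** *For a fixed region $C$ and head $P$, the function $\operatorname{nm}$ takes at most $\rho(G)+1$ values.*

*Proof.* Take a clique-tree with $\rho(G)$ subtrees, and fix a node $t$ whose bag contains $P$. Let $Q\subsetneq X$ and $B=N(C)\cup Q$. Delete all tree edges whose separator is contained in $B$, and let $T_Q$ be the remaining component containing $t$.

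Let $V_Q$ be the union of the bags of $T_Q$, minus $B$. This set is connected, because adjacent bags of $T_Q$ share a vertex outside $B$. Its vertices occur in no bag outside $T_Q$. So $V_Q$ is the component of $G-B$ that contains $X\setminus Q$.

If $A_i\not\subseteq Q$, then $C_i$ has a neighbour in $X\setminus Q$ and hence lies in $V_Q$. If $A_i\subseteq Q$, then $C_i$ is a different component of $G-B$. Therefore $A_i\subseteq Q$ holds exactly when $C_i$ misses all bags of $T_Q$, and the subtree $T_Q$ determines $\operatorname{nm}(Q)$. The case $Q=X$ adds at most one value. □

**Theorem 10.** *AnonPEO uses $O(\rho(G)\,n^4)$ arithmetic operations on weights and runs in time $\rho(G)\cdot n^{O(1)}$. A uniformly random causal order can be sampled in expected time $\rho(G)\cdot n^{O(1)}$.*

*Proof.* By Lemma 8 there are $O(n^2)$ calls of Start. By Lemma 9 each fills $O(\rho(G)\,n)$ entries of Rec, at a cost of $O(n)$ arithmetic operations per entry. All denominators divide $(n!)^n$, and all intermediate values are at most $2n\cdot n!$ in absolute value. So the numbers have polynomially many bits. Evaluating $s$ and $\operatorname{nm}$ and accessing the tables take polynomial time.

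To sample an order of a region $C$, choose its first vertex $r$, among those adjacent to all of $N(C)$, with probability $Z(C,N(C)\cup\{r\})/Z(C)$. Then sample orders of the components of $G[C]-r$ recursively, and interleave them uniformly. By Lemmas 2 and 5 the result is uniform. This needs polynomially many calls of Weight, and the bound above applies to each. □

A tree with at most $n$ nodes and $\ell\ge2$ leaves has at most $n^\ell$ subtrees, since a subtree is determined by its at most $\ell$ leaves. Connected interval graphs have a clique-tree that is a path (Fulkerson and Gross 1965).

**Corollary 11.** *#PEO is polynomial-time solvable on graphs that have a clique-tree with polynomially many subtrees, and in particular on interval graphs. If some clique-tree has $\ell$ leaves, the running time is $n^{\ell+O(1)}$.*

## 5 On Clique-Trees with Many Subtrees

Now let $T$ be any tree with $\tau\ge 2$ nodes. Root it at a leaf $t_0$, and put $Y=V(T)\setminus\{t_0\}$ and $m=|Y|$. A *$T$-oracle* solves #PEO on connected split graphs given with a clique-tree whose underlying tree is $T$. We show how to count cliques with such an oracle.

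**Legs.** Partition $Y$ into *segments*: maximal downward paths in which every node but the lowest has exactly one child. Two segments are *unrelated* if no node of one is an ancestor of a node of the other. If two distinct segments are not unrelated, then all nodes of one are ancestors of all nodes of the other.

**Lemma 12.** *One can find, in polynomial time, pairwise unrelated segments $L$ such that $M=\prod_L(|L|+1)$ satisfies $\rho(T)\le\tau M^3$.*

*Proof.* Choose the segments to maximise $M$. This can be done bottom-up: the optimum at a segment $L$ is the larger of $|L|+1$ and the product of the optima at the segments directly below it.

Suppose $T$ has $\ell$ childless nodes. Their segments are pairwise unrelated, so $M\ge2^\ell$. There are fewer than $2\ell$ segments in all.

A subtree is determined by its top node together with the set of nodes outside it whose parent is inside it. This set is an antichain of the ancestor order on $Y$, so it takes one node from each of some pairwise unrelated segments. There are at most $2^{2\ell}\le M^2$ choices of the segments and then at most $M$ choices of the nodes. □

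We call the chosen segments *legs*.

**Sums over Orderings.** For an ordering $\sigma=(y_1,\dots,y_m)$ of $Y$, write $U_j=\{y_1,\dots,y_j\}$. For a function $g$ on the subsets of $Y$, define
$$\Phi(g)=\sum_\sigma\prod_{j=1}^m\frac1{1+j+g(U_j)}.$$
A *family* is a multiset $\mathcal R$ of subtrees of $T$ that contain $t_0$, listed with repetitions. Let $\operatorname{hit}_{\mathcal R}(U)$ be the number of its members that meet $U$.

The next lemma isolates a leading term by enlarging a gadget, in the spirit of Arenas, Schild and Subercaseaux (2026). The polynomial in its proof is analogous to the one that He and Yu (2016) obtain by adding dominating vertices.

**Lemma 13.** *Given a family $\mathcal R$ and a $T$-oracle, one can compute $\Phi(\operatorname{hit}_{\mathcal R})$ in polynomial time.*

*Proof.* For $z\ge1$ we build a split graph $G_z$. Its clique $K$ has one vertex for each member of $\mathcal R$, one for the subtree $T$ itself, and $z$ *private* vertices for the subtree $\{t_0\}$. Its independent set is $Y$, and $y\in Y$ is adjacent to the vertices of $K$ whose subtree contains $y$. This graph is connected. Setting $\chi(t_0)=K$ and $\chi(y)=\{y\}\cup N(y)$ makes $T$ a clique-tree of it. Let $b=m+|\mathcal R|+1$ be the number of non-private vertices.

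An order fails to be causal exactly when some vertex has two non-adjacent earlier neighbours. That vertex is not private. At most one of the two neighbours is private, and it can be replaced by the first private vertex. So an order of $G_z$ is causal if and only if deleting all private vertices but the first leaves a causal order of $G_1$.

Let $o_i$ count the causal orders of $G_1$ in which exactly $i$ vertices follow the private one. Then $G_z$ has
$$z!\sum_{i=0}^b o_i\binom{z-1+i}{i}$$
causal orders. The sum is a polynomial in $z$ of degree at most $b$, and its coefficient of $z^b$ is $o_b/b!$. We obtain this coefficient from $b+1$ oracle queries.

An order of $G_1$ that begins with the private vertex is causal exactly when each $y\in Y$ follows all its neighbours. So $o_b/b!$ is the probability of this event for a random order of the non-private vertices. Split the event according to the induced ordering $\sigma$ of $Y$. The part belonging to $\sigma$ says that, for every $j$, the vertex $y_j$ is last in $B_j=U_j\cup N(U_j)$. The sets $B_j$ are nested and $y_j\notin B_{j-1}$, so this has probability $\prod_j1/|B_j|$. Finally, $|B_j|=1+j+\operatorname{hit}_{\mathcal R}(U_j)$. □

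The functions $\operatorname{hit}_{\mathcal R}$ are monotone, which is too restrictive for encoding adjacency. Interpolation (Valiant 1979) lets us subtract them.

**Lemma 14.** *Given families $\mathcal R,\mathcal S$ and a $T$-oracle, one can compute the rational function $x\mapsto\Phi(xg)$, where $g=\operatorname{hit}_{\mathcal R}-\operatorname{hit}_{\mathcal S}$, in polynomial time.*

*Proof.* Let $\Psi(x,x')=\Phi(x\operatorname{hit}_{\mathcal R}+x'\operatorname{hit}_{\mathcal S})$ and
$$\Pi(x,x')=\prod_{j=1}^m\prod_{a=0}^{|\mathcal R|}\prod_{a'=0}^{|\mathcal S|}(1+j+ax+a'x').$$
The denominator of each term of $\Psi$ divides $\Pi$. Hence $\Pi\Psi$ is a polynomial of degree at most $\Delta=m(|\mathcal R|+1)(|\mathcal S|+1)$.

For integers $0\le x,x'\le\Delta$, we evaluate it by applying Lemma 13 to $x$ copies of $\mathcal R$ together with $x'$ copies of $\mathcal S$. These values determine $\Pi\Psi$. Now substitute $x'=-x$ and divide by $\Pi(x,-x)$, which is a non-zero polynomial because $\Pi(0,0)>0$. □

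**Counting Cliques.** We can now prove the converse of Theorem 10.

**Theorem 15.** *There is an algorithm that takes a tree $T$ with $\tau$ nodes, a graph $H$ with $\nu\ge2$ vertices and an integer $k\ge2$ such that $\rho(T)\ge(\nu\tau)^{3k+4}$, and counts the $k$-cliques of $H$ using a $T$-oracle. Its running time is bounded by a polynomial in $\nu+\tau$ that does not depend on $k$.*

*Proof.* Note that $k\le\tau$, since $\rho(T)\le2^\tau$. We proceed in four steps.

*1. Encoding vertices.* Lemma 12 gives legs with $M\ge(\nu\tau)^{k+1}$. Each factor $|L|+1$ is at most $\tau$. Set one leg $L_0$ aside, and let $c$ be its top node. From the other legs, greedily form $k$ disjoint *groups*, in each of which the product of the numbers $|L|+1$ lies between $\nu$ and $\nu\tau$. Let $L_1,\dots,L_q$ be the legs used in the groups.

Number the nodes of each $L_a$ by $1,\dots,|L_a|$ from the bottom up. A *position* is a vector $p=(p_1,\dots,p_q)$ with $0\le p_a\le|L_a|$. For each group, assign distinct values of its coordinates to the $\nu$ vertices of $H$. Let $\operatorname{bad}(p)$ be the number of pairs of groups on which $p$ does not encode two adjacent vertices. The number of positions with $\operatorname{bad}(p)=0$ is $k!$ times the number of $k$-cliques.

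Put $\alpha(p)=\sum_ap_a$ and $\beta(p)=\sum_a[p_a>0]$. Both are smaller than $\tau$, so the integer
$$\psi(p)=\alpha(p)+\tau\beta(p)+\tau^2\operatorname{bad}(p)$$
determines all three quantities. It satisfies $0\le\psi(p)<\tau^2k^2$.

*2. Expressing $\psi$ by subtrees.* Let $W$ consist of the nodes of $Y$ that are proper ancestors of the top node of one of $L_0,\dots,L_q$. As these legs are pairwise unrelated, $W$ is disjoint from them and contains the child of $t_0$. Call $U\subseteq Y$ *active* if $c\in U$ and $U\cap W=\emptyset$. Let $p(U)$ be the position whose $a$-th entry is the largest number of a node in $U\cap L_a$, or 0 if there is none.

For a position $\theta$, let $R_\theta$ consist of $t_0$, of $W$, and of the nodes of each $L_a$ with $a\ge 1$ that are numbered above $\theta_a$. Both $R_\theta$ and $R_\theta\cup\{c\}$ are subtrees containing $t_0$, and
$$\operatorname{hit}_{\{R_\theta\cup\{c\}\}}(U)-\operatorname{hit}_{\{R_\theta\}}(U)=[U\text{ active}]\cdot[p(U)\le\theta].\tag{3}$$
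Here $\le$ is coordinatewise. Call the function $p\mapsto[p\le\theta]$ a *box*.

Consider an integer function of $p$, bounded by $\lambda$ in absolute value, that depends only on $i$ coordinates with $\mu$ joint values. Expand the indicator of each joint value using $[p_a=\theta_a]=[p_a\le\theta_a]-[p_a\le\theta_a-1]$, and drop the terms that vanish identically. Each indicator needs at most $2^i\le\mu$ boxes. So the function is a sum of at most $\lambda\mu^2$ boxes with signs $\pm1$.

The function $\psi$ is a sum of polynomially many such functions with $\lambda\le\tau^2$ and $\mu\le(\nu\tau)^2$, and the constant 1 is a box. By (3), for each $u\in\{1,\dots,\tau^2k^2\}$ we can therefore construct, in polynomial time, families $\mathcal R,\mathcal S$ for which $\operatorname{hit}_{\mathcal R}-\operatorname{hit}_{\mathcal S}$ equals
$$g_u(U)=[U\text{ active}]\cdot\bigl(u+\psi(p(U))\bigr).$$

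*3. Isolating one prefix.* Compute $\Phi(xg_u)$ by Lemma 14, and let $\Gamma(u)$ be the coefficient of $x^{-1}$ in its expansion at infinity. An ordering with no active prefix contributes a constant to $\Phi(xg_u)$. An ordering with two or more contributes $O(x^{-2})$. So only orderings with exactly one active prefix affect $\Gamma(u)$.

Let $U$ be active, with $|U|=j$. It is the only active prefix of an ordering precisely when the ordering lists $U\setminus\{c\}$, then $c$, then a node of $W$, and then the remaining nodes. There are $(j-1)!\,|W|\,(m-j-1)!$ such orderings. Each contributes $(j+1)/\bigl((m+1)!\,g_u(U)\bigr)$ to $\Gamma(u)$. Put
$$w(j)=\frac{(j+1)\,(j-1)!\,|W|\,(m-j-1)!}{(m+1)!}>0,$$
and let $\Omega_v$ be the sum of $w(|U|)$ over the active sets $U$ with $\psi(p(U))=v$. Then
$$\Gamma(u)=\sum_{v=0}^{\tau^2k^2-1}\frac{\Omega_v}{u+v}\qquad(u=1,\dots,\tau^2k^2).$$
This linear system has a Cauchy matrix, which is invertible. Solving it gives all $\Omega_v$.

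*4. Removing the weights.* Let $\phi$ be the number of nodes of $Y$ outside $W\cup\{c\}\cup L_1\cup\dots\cup L_q$. Fix a position $p$ with $\alpha(p)=\alpha$ and $\beta(p)=\beta$. An active set $U$ with $p(U)=p$ consists of $c$, of $\beta$ prescribed nodes, and of an arbitrary subset of $\alpha-\beta+\phi$ further nodes. So $p$ contributes
$$\Lambda(\alpha,\beta)=\sum_{i=0}^{\alpha-\beta+\phi}\binom{\alpha-\beta+\phi}{i}\,w(1+\beta+i)>0$$
to $\Omega_{\psi(p)}$. The number of positions with $\operatorname{bad}(p)=0$ is therefore the sum of $\Omega_{\alpha+\tau\beta}/\Lambda(\alpha,\beta)$ over all $0\le\alpha,\beta<\tau$ with $\Omega_{\alpha+\tau\beta}\ne0$. Dividing by $k!$ gives the number of $k$-cliques. □

Counting $k$-cliques is #W[1]-complete with parameter $k$ (Flum and Grohe 2004). This limits how far Corollary 11 can be improved.

**Corollary 16.** *The following hold even for split graphs given with a clique-tree $T$.*

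*(a) #PEO parameterised by the number of leaves of $T$ is #W[1]-hard under parameterised Turing reductions.*

*(b) Let $\gamma:\mathbb N\to\mathbb N$ be computable, non-decreasing and unbounded. Unless FPT = #W[1], no polynomial-time algorithm solves all instances with $\rho(T)\le\tau^{\gamma(\tau)}$, where $\tau=|V(T)|$.*

*Proof.* Given $H$ and $k$, let $\ell=9k+12$. Add isolated vertices to $H$ until $\nu>\ell$ and, for (b), also $\gamma(\nu)\ge\ell$. The number of vertices added is bounded by a computable function of $k$.

Let $T$ consist of $\ell$ paths of $\nu$ nodes, each attached by one end to a common centre. It has $\ell$ leaves, and $\nu\le\tau=\ell\nu+1\le\nu^2$. Hence $(\nu\tau)^{3k+4}\le\nu^\ell\le\rho(T)\le\tau^\ell$, and in case (b) also $\tau^\ell\le\tau^{\gamma(\tau)}$. Now apply Theorem 15. □

An arbitrary class of trees may be undecidable, and it may contain trees of only a few scattered sizes. To cover all classes, we use the following non-uniform, almost-everywhere form of FPT ≠ #W[1].

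> **(∗)** For every $d$ there is a $k$ such that, for all sufficiently large $\nu$, no Boolean circuit of size $\nu^d$ counts the $k$-cliques of $\nu$-vertex graphs.

**Corollary 17.** *Assume (∗), and let $\mathfrak T$ be any class of trees. Then #PEO is polynomial-time solvable on graphs given with a clique-tree from $\mathfrak T$ if and only if $\rho(T)$ is polynomially bounded in $|V(T)|$ on $\mathfrak T$.*

*Proof.* Sufficiency follows from Theorem 10 and does not need (∗).

Suppose that there is a polynomial-time algorithm but no polynomial bound. Then for every $k\ge 2$, the class contains arbitrarily large trees with $\rho(T)\ge\tau^{6k+8}$. For such a tree, apply Theorem 15 with $\nu=\tau$, and answer the oracle queries with the assumed algorithm. Hard-wiring $T$ and $k$ gives a circuit of size $\nu^d$ that counts $k$-cliques, where $d$ depends on neither $T$ nor $k$. This contradicts (∗). □

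## 6 Conclusion

The condition of Ganian, Hamm and Talvitie is not needed for counting MAOs, but under (∗) it describes exactly the classes of clique-trees on which causal orders can be counted in polynomial time. The number of leaves does not describe this boundary, as two classes of $\tau$-node trees show.

- Paths with $\lfloor\log_2\tau\rfloor$ additional pendant nodes have $O(\tau^3)$ subtrees, and so they are tractable.
- Trees made of about $\log\log\tau$ equally long paths joined at a centre have far fewer leaves. They have superpolynomially many subtrees, and so they are intractable under (∗).

The dichotomy concerns classes of trees. Restricting the graph in other ways can still help. For example, each table Rec has at most $2^{|X|}$ entries, so AnonPEO also runs in time $2^\omega n^{O(1)}$ when the largest clique has $\omega$ vertices. We leave open a classification of hereditary classes of chordal graphs, as well as the case of essential graphs with directed edges. We have not evaluated AnonPEO experimentally.
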